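# When Dynamics Replace Overlap: Minimax Counterfactual Forecasting for Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual forecasts from a dynamic factor model are known to be accurate when every two periods share a fixed fraction of the units. We determine the minimax error without this overlap. Regard each observed entry as a unit resistor between its unit and its period. We show that stationary autoregressive dynamics act by connecting every period to ground, and that the minimax squared forecast error is, up to constants, a sum of two effective resistances. The lower bound holds for every observation pattern. The upper bound holds for every connected pattern built from rectangles with sides of at least logarithmic length. It allows any fixed number $r\ge2$ of factors and unknown heteroskedastic noise. For generic dynamics, alignment errors stop accumulating along chains of overlapping cohorts, even exponentially long ones. For dynamics with a continuous rotational symmetry they keep accumulating, even if the dynamics are known. Under rolling enrollment, the optimal error for a cohort average can decay as the fourth root of the cohort size.

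## 1 Introduction

Many decisions in mobile health and policy evaluation depend on what a unit's outcome would be in the near future under a given treatment. The evidence is a panel in which that potential outcome was seen only for some units at some times. Deb, Dwivedi and Basu (2025) model it, for one treatment arm, by

$$
Y_{i,t}=\Lambda_i^\top F_t+\varepsilon_{i,t},\qquad F_t=AF_{t-1}+\eta_t,\qquad i\in[N],\ t\in[T],\tag{1}
$$

with $Y_{i,t}$ observed when $W_{i,t}=1$. Their estimator, FOCUS, recovers the forecast $\Lambda_i^\top A^hF_T$ at rate $N^{-1/2}+T^{-1/2}$ when every two periods share a fixed fraction of all units.

Long-running studies often violate this condition. Under rolling enrollment, each participant is followed for a few weeks and then leaves. An early participant is linked to the present only through a chain of overlapping cohorts. Loadings and factors are identified only up to a change of coordinates, and every link adds error to their alignment. The dynamics offer a second source of information, because the factors have the same law at both ends of the chain. We determine how much this information is worth.

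### 1.1 Related works

Deb et al. (2025) estimate the factors by the method of Xiong and Pelger (2023) and use the dynamics only to extrapolate. Shen (2026) forecasts a never-treated unit from fully observed donors with low-rank temporal structure. We know of no minimax theory for forecasting in model (1).

For static matrices, Yan and Wainwright (2024) give instance-optimal entrywise inference under staggered adoption. Lei and Ross (2023) align chains of cohorts in short panels, and their Section 6.2 considers a growing number of cohorts. Chen, Xi and Yu (2024) show that effective resistance governs the entrywise minimax error for additive matrices, and give path-based bounds at rank one. See also Király and Theran (2013). The electrical viewpoint comes from this static literature.

The idea that dynamics can help alignment appears in Nonnenmacher, Turaga and Macke (2017, Sec. 2.4). They stitch neural recordings by matching lagged covariances, and note that distinct eigenvalues can align latent directions without overlap. They do not derive error rates.

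Averaging matrix products over random paths is due to Abbe et al. (2018) in group synchronization, where discrete and continuous symmetries also behave differently. Our debiasing step is inspired by Stefanski (1989), who removes Gaussian measurement error with imaginary noise.

### 1.2 Our contributions

We characterize the minimax forecast error by a grounded network (Thms. 4.1 and 4.2, Cor. 4.1). The bounds match without logarithmic factors. The graph of cohorts may have arbitrary degrees and bottlenecks.

We identify one number $\kappa(A)$ that measures how well the dynamics replace overlap. It vanishes exactly when $A$ has a continuous rotational symmetry. Our estimator adapts to it.

The upper bound rests on three devices. Random complex weights remove the bias of matrix inverses without knowledge of the noise law. An energy bound for grounded currents controls long matrix products. Repeated moment matching carries the remaining discrete ambiguity along a chain without accumulating error.

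**Organization.** Sec. 2 sets up the problem, Sec. 3 gives the method, and Sec. 4 states the results. Proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Transposes never include complex conjugation. The rank $r\ge2$, the horizon $h\ge1$ and a bound $B\ge2r$ are fixed. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $(r,h,B)$.

## 2 Problem set-up

### 2.1 Modeling with dynamic latent factors

The loadings and $W$ are deterministic, so selection on the loadings is unrestricted.

**Assumption 1 (Factors).** The process $F_t\in\mathbb R^r$ is stationary, $\mathbb EF_tF_t^\top=I$, and $\|A\|\le1-1/B$. The $\eta_t$ are i.i.d. Each is a fixed linear image of independent centered variables with variance one and sub-Gaussian norm at most $B$.

The identity covariance is a choice of coordinates and does not affect the forecast. The first two autocovariances are $\Gamma_0=I$ and $\Gamma_1=A$.

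**Assumption 2 (Noise).** Given the factors, the $\varepsilon_{i,t}$ are independent and centered, with sub-Gaussian norm at most $B\sigma_t$, where $\sigma_t=1+\|F_t\|$.

In the *Gaussian model*, $\eta_t$ is Gaussian and the $\varepsilon_{i,t}$ are i.i.d. $\mathcal N(0,1)$, independent of the factors.

**Assumption 3 (Observation pattern).** The units are partitioned into *cohorts* $g$ of sizes $n_g\ge L$. The periods are partitioned into intervals $k=1,\dots,K$, called *epochs*, of lengths $L_k\ge L$. Each rectangle $g\times k$ is fully observed or fully missing. The observed rectangles, called *tiles*, are the edges of a bipartite graph. In this graph a path joins the target cohort $u$ to the last epoch $K$.

**Assumption 4 (Loadings).** We have $\|\Lambda_i\|\le B$ for all $i$, and $n_g^{-1}\sum_{i\in g}\Lambda_i\Lambda_i^\top\succeq B^{-2}I$ for all $g$.

*Remark 2.1 (Randomized treatment within tiles).* Suppose each entry of a tile is seen independently with a known probability $p_{i,t}$ bounded away from zero. The inverse-probability-weighted data satisfy Assumption 2 with a larger constant. Thinning cannot make estimation easier, so the lower bounds also persist. The results therefore cover data missing completely at random and micro-randomized trials with rolling enrollment.

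### 2.2 Forecast estimand

Let $\mathcal I$ be a nonempty set of units with the same row of $W$. Under Assumption 3 we take $\mathcal I\subseteq u$. The estimand and the risk are

$$
\theta=\lambda^\top A^hF_T,\qquad \lambda=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Lambda_i,\qquad \operatorname{Risk}(\hat\theta)=\mathbb E\min\{1,(\hat\theta-\theta)^2\}.
$$

A singleton $\mathcal I$ gives the estimand of Deb et al. (2025).

### 2.3 The grounded network

Define

$$
\kappa(A)=\tfrac12\min\{\|AJ-JA\|_F:\ J^\top=-J,\ \|J\|_F=1\}.
$$

This is less than one under Assumption 1. It is zero exactly when a nontrivial one-parameter group of rotations commutes with $A$. For diagonal $A$ it is half the smallest gap between two diagonal entries. Hence $\{\kappa(A)=0\}$ is a proper algebraic set.

For any $W$ and $\kappa\in[0,1]$, form a network on the units, the periods and a ground vertex $\partial$. Each observed entry and each pair of consecutive periods has conductance one. Each period is joined to $\partial$ with conductance $\kappa^2$. Potentials $\alpha_i$ on units and $\beta_t$ on periods have energy

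$$
\mathcal E_\kappa(\alpha,\beta)=\sum_{W_{i,t}=1}(\alpha_i-\beta_t)^2+\sum_{t<T}(\beta_{t+1}-\beta_t)^2+\kappa^2\sum_t\beta_t^2 .
$$

Define the effective resistances

$$
R_\kappa(\mathcal I,T)^{-1}=\min\{\mathcal E_\kappa:\beta_T-\alpha_i=1\ \ \forall i\in\mathcal I\},\qquad R_1(T,\partial)^{-1}=\min\{\mathcal E_1:\beta_T=1\}.
$$

Our rate is

$$
\boxed{\ \mathcal R_\kappa=R_\kappa(\mathcal I,T)+R_1(T,\partial).\ }
$$

The first term is the cost of aligning the target loadings with the present factor. The second is the cost of aligning the present factor with $A$.

Under Assumption 3 there is a smaller *tile network* on the cohorts, the epochs and $\partial$. Tile $(g,k)$ has conductance $n_gL_k$, and epoch $k$ is grounded with conductance $\kappa^2L_k$. Write $\varrho_\kappa$ for its effective resistances. Let $T_u$ be the number of periods in which $u$ is observed, and $N_T$ the number of units observed at time $T$.

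**Lemma 2.1 (Tile formula).** *Under Assumption 3, if $\kappa^2L\ge1$, then*

$$
\mathcal R_\kappa\asymp\frac1{|\mathcal I|T_u}+\frac1{N_T}+\varrho_\kappa(u,K)+\varrho_1(K,\partial).\tag{2}
$$

The proof is in App. C.

## 3 Forecast method

Each cohort and each epoch receives its own coordinate system. We estimate the changes of coordinates across tiles and average them along electrical currents. The method uses only $Y,W,r,B$ and independent random numbers. If a required step is undefined, it returns zero.

**1. Splitting.** Discard the components of the tile graph that do not contain $u$. Subdivide epochs so that $L\le L_k<2L$. Give each unit an independent uniform label in $\{0,1,2\}$. Cut each epoch into three consecutive stretches of nearly equal length, labelled $2,1,0$ in time order. Let $Y^{ab}$ be the part of a tile with unit label $a$ and stretch $b$.

Let $\mathcal I^0$ be the units of $\mathcal I$ with label 0, and put $\lambda^0=|\mathcal I|^{-1}\sum_{i\in\mathcal I^0}\Lambda_i$. We describe an estimator of $\theta^0=\lambda^{0\top}A^hF_T$. The forecast $\hat\theta$ is the sum of the three estimators obtained by cycling the unit labels.

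**2. Projections.** Fix one tile for each cohort and one for each epoch. For $a,b\in\{0,1\}$:

- $U_g^a$ is $n_g^{-1/2}$ times the top $r$ left singular vectors of $Y^{a2}$ in the tile of $g$.
- $V_k^b$ is $L_k^{-1/2}$ times the top $r$ right singular vectors of $Y^{2b}$ in the tile of $k$. Rows of norm above $\tau/L_k$ are set to zero, where $\tau=\tau(r,B)$ is a large constant.

**3. Debiased tile statistics.** Let $z=2e^{\mathrm i\omega}$, where $\omega$ has density $(1+\cos\omega)/(2\pi)$ on $[0,2\pi]$. Then

$$
\mathbb Ez=1,\qquad \mathbb Ez^j=0\quad(j\ge2).\tag{3}
$$

For each tile $(g,k)$, draw fresh diagonal matrices $Z^0,Z^1,Z'$ of independent copies of $z$. Dropping the tile indices, set

$$
\begin{aligned}
G^{00}&=U^{0\top}Z^0Y^{00}V^0, & G^{01}&=U^{0\top}Y^{01}Z'V^1,\\
G^{10}&=U^{1\top}Z^1Y^{10}V^0, & G^{11}&=U^{1\top}Z^1Y^{11}Z'V^1 .
\end{aligned}
$$

The standard cross-approximation identity for rank-$r$ matrices suggests the changes of coordinates

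$$
M_{gk}=G^{01}(G^{11})^{-1}G^{10},\qquad M_{kg}=M_{gk}^{-1}.
$$

For $t$ in stretch 0, and for tiles $(u,k)$ respectively, put

$$
\hat F_{g,t}=(G^{00})^{-1}U^{0\top}Z^0Y^{00}_{\cdot t},\qquad
\hat\lambda_k^\top=\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I^0}Y^{01}_{i\cdot}\Big)Z'V^1(G^{01})^{-1}.
$$

For $j=0,1$, let $\hat S_{j,k}$ be the average of $\hat F_{g,t+j}\hat F_{g,t}^\top$ over pairs $t,t+j$ in stretch 0 of the fixed tile of $k$. Write $\hat S_k=(\operatorname{Re}\hat S_{0,k},\operatorname{Re}\hat S_{1,k})$.

**4. Averaging along currents.** In the tile network with parameter $\gamma$, send a unit current from a vertex $s$ to a set of sinks held at voltage zero. Let $p_{xy}$ be the fraction of the current leaving $x$ that goes to $y$. Solve the following recursions on the vertices that carry current, in order of increasing voltage.

With the single sink $\partial$, set

$$
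\hat\Gamma_{j,x}=p_{x\partial}\hat S_{j,x}+\sum_{y\ne\partial}p_{xy}M_{xy}\hat\Gamma_{j,y}M_{xy}^\top,\tag{4}
$$

where the first term is absent at cohorts. Return $\hat\Gamma(s,\gamma)=(\operatorname{Re}\hat\Gamma_{0,s},\operatorname{Re}\hat\Gamma_{1,s})$.

With the sinks $\{\partial,s'\}$, set

$$
\hat P_{s'}=I,\qquad \hat P_x=\sum_{y\ne\partial}p_{xy}M_{xy}\hat P_y .\tag{5}
$$

Return $\hat P(s,s')=\operatorname{Re}\hat P_s/\pi(s,s')$, where $\pi(s,s')$ is the current absorbed at $s'$.

**5. Alignment.** For a pair $\Sigma=(\Sigma_0,\Sigma_1)$ let $\mathsf A(\Sigma)=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$. Given a pilot matrix $P$, define

$$
\operatorname{Match}(\Sigma,\Sigma';P)=\Sigma_0^{1/2}\,\hat Q\,(\Sigma_0')^{-1/2}.
$$

Here $\hat Q$ minimizes $\|\mathsf A(\Sigma)Q-Q\mathsf A(\Sigma')\|_F$ over orthogonal $Q$ with $\|Q-\Sigma_0^{-1/2}P(\Sigma_0')^{1/2}\|\le1/2$.

Let $\gamma$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\kappa(\mathsf A(\hat S_K))$. With this $\gamma$, use the first case that applies.

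- If $\pi(u,K)\ge1/2$, set $\hat M=\hat P(u,K)$.
- If $\pi(K,u)\ge1/2$, set $\hat M=\hat P(K,u)^{-1}$.
- Otherwise, follow a path from $K$ to $u$, starting with $P_K=I$. On passing from epoch $k'$ through cohort $g$ to epoch $k$, set
$$P_k=\operatorname{Match}\big(\hat S_k,\hat S_K;\operatorname{Re}(M_{kg}M_{gk'})P_{k'}\big).$$
At the last epoch $k$ of the path, put $P_u=\operatorname{Re}(M_{uk})P_k$. Set $\hat M=\operatorname{Match}(\hat\Gamma(u,\gamma),\hat\Gamma(K,\gamma);P_u)$.

**6. Forecasting.** With $(\Sigma_0,\Sigma_1)=\hat\Gamma(K,1)$, let $\hat A=\Sigma_1\Sigma_0^{-1}$. Summing over the tiles at $u$ and at $K$, set

$$
\hat\lambda=\operatorname{Re}\sum_{k}\frac{L_k}{T_u}\hat\lambda_k,\qquad
\hat F_T=\operatorname{Re}\sum_{g}\frac{n_g}{N_T}\hat F_{g,T},\qquad
\hat\theta^0=\hat\lambda^\top\hat M\hat A^h\hat F_T .
$$

Apart from minimizations over $r\times r$ orthogonal matrices, the method needs only singular value decompositions and linear algebra of polynomial size.

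## 4 Main results

### 4.1 Forecast error bound

**Theorem 4.1 (Error bound).** *There are constants $C_0,C$ such that, under Assumptions 1–4 and the condition*

$$
\kappa(A)^4L\ge C_0\log(NT),\tag{6}
$$

*the forecast of Sec. 3 satisfies $\operatorname{Risk}(\hat\theta)\le C\,\mathcal R_{\kappa(A)}$.*

The proof is in App. A.

### 4.2 Matching lower bound

The lower bound is local, does not use Assumption 3, and allows the forecaster to know $A$.

**Theorem 4.2 (Lower bound for every pattern).** *Consider the Gaussian model with any $W$, any $A$ with $\|A\|\le1-1/B$, and any loadings with $\|\Lambda_i\|\le B$. Let $\mathfrak M(A,\Lambda)$ be the minimax risk over loadings $\Lambda'$ with $\max_i\|\Lambda_i'-\Lambda_i\|\le1/(2r)$. For every $b>0$ there is $c=c(r,h,B,b)>0$ such that the following hold.*

*(a) If $(A^h)^\top\lambda$ is at distance at least $b$ from the span of $\lambda$, then $\mathfrak M(A,\Lambda)\ge c\min\{1,R_1(T,\partial)\}$.*

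*(b) If a minimizer $J$ in the definition of $\kappa(A)$ has $\|\lambda^\top A^hJ\|\ge b$, then $\mathfrak M(A,\Lambda)\ge c\min\{1,R_{\kappa(A)}(\mathcal I,T)\}$.*

The two conditions exclude instances in which the relevant misalignment does not move the forecast. Now let $\mathfrak M_\kappa(W)$ be the minimax risk over all models satisfying Assumptions 1, 2 and 4 with $\kappa(A)\ge\kappa$.

**Corollary 4.1 (Minimax rate).** *Let $W$ satisfy Assumption 3. If $0<\kappa\le1/(8r)$ and $\kappa^4L\ge C_0\log(NT)$, then*

$$
\mathfrak M_\kappa(W)\asymp R_\kappa(\mathcal I,T)+R_1(T,\partial).
$$

*The constants do not depend on $\kappa$ or $W$.*

Both proofs are in App. B.

### 4.3 Examples

**Designs with overlap.** For a single unit and every $W$, testing the energy on indicator potentials gives $\mathcal R_\kappa\ge1/T+1/(N+2)$. So in this model no pattern permits a rate faster than the $N^{-1/2}+T^{-1/2}$ of FOCUS.

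**Any connected design.** Fix $\kappa>0$ and let constants depend on it. Effective resistance obeys the triangle inequality, so (2) becomes

$$
\mathcal R_\kappa\asymp\Big[\frac1{|\mathcal I|T_u}+\varrho_1(u,\partial)\Big]+\Big[\frac1{N_T}+\varrho_1(K,\partial)\Big].
$$

The rate splits into a term for the unit and a term for the present. No term measures the connection between them.

Moreover, $\varrho_1(u,\partial)\le2/T_u$ and $\varrho_1(K,\partial)\le1/L_K$. For a single unit, if $L_K\ge\min(T_u,N_T)$, the rate is therefore $1/T_u+1/N_T$. This is the error of an oracle that estimates the loading from known factors and the present factor from known loadings.

**Rolling enrollment.** Take $K$ epochs of length $L$ and $K-1$ cohorts of size $n\ge L$. Cohort $g$ is observed in epochs $g$ and $g+1$. Let $d=K-u$ be the gap to the present.

**Corollary 4.2 (Rolling enrollment).** *Suppose that $\kappa$ is as in Cor. 4.1, or that $\kappa=0$ and $L\ge C_0\log(NT)$. Then*

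$$
\mathfrak M_\kappa(W)\asymp\min\Big\{1,\ \frac1{|\mathcal I|L}+\frac1n+\frac1T+\frac1{L\sqrt n}+\frac{\min\{d,\sqrt n/\kappa\}}{nL}\Big\}.
$$

Alignment error accumulates for about $\sqrt n/\kappa$ epochs and then stops. Consider two independent AR(1) factors and $n\le e^{cL}$:

- With coefficients $\frac12$ and $\frac14$, a single unit can be forecast with squared error $O(1/L)$ for gaps as long as $e^{cL}$.
- With both coefficients equal to $\frac12$, no forecast is uniformly consistent once $d\ge nL$.

For a whole cohort, fixed $\kappa>0$ and $L\le\sqrt n\le K$, the optimal error is of order $L^{-1/2}n^{-1/4}$. This holds even for the most recent cohort.

The plateau eventually ends, so a condition like (6) is needed.

**Proposition 4.1 (Longest usable gap).** *Under rolling enrollment, let $n\ge L\ge r$, $u=1$ and $\kappa\le1/(8r)$. If $K\ge n^{CL}$, then $\mathfrak M_\kappa(W)\ge c$.*

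The proofs are in App. C.

## 5 Discussion

Stochastic dynamics do more than extrapolate the factors. For generic $A$ they fix the latent coordinates up to a finite group, and one chain of overlapping cohorts resolves the remaining ambiguity. A study can therefore support forecasts for long-departed participants without keeping a permanent reference group.

Our results give rates, not sharp constants or limit distributions. The upper bound does not cover patterns that are arbitrary entry by entry, and outside Cor. 4.2 it requires (6). We also exclude $r=1$, where part (a) of Thm. 4.2 is vacuous, and treatment assignment that reacts to the shocks.

## References

- Abbe, E., Massoulié, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. *Math. Stat. Learn.* arXiv:1706.08561.
- Burkholder, D. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.
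- Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- Deb, N., Dwivedi, R. and Basu, S. (2025). Counterfactual forecasting for panel data. arXiv:2511.06189.
- Király, F. and Theran, L. (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
- Lei, L. and Ross, B. (2023, revised 2026). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520.
- Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.
- Nonnenmacher, M., Turaga, S. and Macke, J. (2017). Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations. arXiv:1711.01847.
- Shen, D. (2026). From control to treatment: causal forecasting beyond the observed panel. arXiv:2606.18512.
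- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *J. Econometrics* 233.
- Yan, Y. and Wainwright, M. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

# Appendix

We use the basic theory of electrical networks (Lyons and Peres, 2016, Ch. 2) and four standard inequalities. The first three are Prop. 2.6.1, Thm. 4.4.5 and Thm. 6.2.1 of Vershynin (2018). The last follows from Burkholder (1973) and Minkowski's inequality.

- **(T1)** Independent centered variables satisfy $\|\sum X_j\|_{\psi_2}^2\le C\sum\|X_j\|_{\psi_2}^2$.
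- **(T2)** An $m\times m'$ matrix with independent centered entries of sub-Gaussian norm at most $s$ has norm at most $Cs(\sqrt m+\sqrt{m'}+x)$, with probability at least $1-2e^{-x^2}$.
- **(T3)** If $X$ has independent centered coordinates of bounded sub-Gaussian norm, then $|X^\top QX-\mathbb EX^\top QX|\le C(\|Q\|_F\sqrt x+\|Q\|x)$, with probability at least $1-2e^{-x}$.
- **(T4)** For $p\ge2$, martingale differences satisfy $\|\sum d_j\|_{L^p}^2\le C_p\sum\|d_j\|_{L^p}^2$.

The stacked vector $F=(F_1,\dots,F_T)$ has covariance of norm at most $1+2\sum_{j\ge1}\|A\|^j\le2B$. It is a linear image, of norm at most $\sqrt{2B}$, of the variables in Assumption 1. Hence (T3) also holds for $F$.

## A Proof of Thm. 4.1: Error bound

Put $\ell=\log(NT)$ and $\delta=C_1\sqrt{\ell/L}$. We choose $\tau$, then $C_1$, then $C_0$ sufficiently large. Throughout, $L\ge C_0\ell$. Write $w_e$ for the conductance of an edge $e$ of the tile network.

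Let $\Lambda_g^a$ and $F_k^b$ be the matrices whose rows are the loadings and factors with the indicated labels. Define

$$
\mathsf L_g^a=U_g^{a\top}\Lambda_g^a,\qquad \mathsf F_k^b=F_k^{b\top}V_k^b,\qquad H_g=\mathsf L_g^0,\qquad H_k=(\mathsf F_k^0)^{-1}.
$$

The real matrix $H_x$ is the coordinate system of vertex $x$. Let $\bar S_{j,k}$ be the average of $F_{t+j}F_t^\top$ over pairs in stretch 0 of epoch $k$. Let $\mathcal F$ be generated by the factors, the labels, and all blocks $Y^{a2},Y^{2b}$.

**Lemma A.1 (Projections).** *There is $\Omega_1\in\mathcal F$ with $\mathbb P(\Omega_1^c)\le C/T$ on which*

$$
\max_t\sigma_t^2\le C\ell,\qquad \sum_{t\in k}\sigma_t^2\le CL,\qquad \|\bar S_{j,k}-\Gamma_j\|\le\delta
$$

*for all $j,k$, and all singular values of all $\mathsf L_g^a,\mathsf F_k^b$ lie in $[c,C]$. Also, for deterministic weights $\pi_k$,*

$$
\Big\|\sum_k\pi_k(\bar S_{j,k}-\Gamma_j)\Big\|_{L^4}^2\le \frac CL\sum_k\pi_k^2.\tag{7}
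$$

Each tile has a *local part* $(Z^0,\varepsilon^{00})$ and a *link part* $(Z^1,Z',\varepsilon^{01},\varepsilon^{10},\varepsilon^{11})$. Given $\mathcal F$, all these parts are independent. The local part determines $\hat F_{g,t}$ and $\hat S_{j,k}$. The link part determines $M_{gk}$ and $\hat\lambda_k$.

Let $\tilde G^{ab}$ be $G^{ab}$ with the noise in $Y^{ab}$ set to zero. Put

$$
\Delta^{ab}=G^{ab}-\tilde G^{ab},\qquad \mu^{ab}=\mathsf L^a\mathsf F^b,\qquad \nu_t=U^{0\top}Z^0\varepsilon^{00}_{\cdot t}.
$$

Call a part *regular* if its matrices satisfy $\|\tilde G^{ab}-\mu^{ab}\|\le\delta$ and $\|\Delta^{ab}\|\le\delta$. For a local part we also require $\|\nu_t\|\le\delta\sigma_t$ for all $t$. Let $\Omega$ be the event that $\Omega_1$ holds and all parts are regular.

On $\Omega_1$, let $\mathbb E_*$ denote expectation given $\mathcal F$ and the regularity of all parts. The parts remain independent under $\mathbb E_*$. Set

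$$
\|X\|_*=(\mathbb E_*\|X\|^4)^{1/4},\qquad \|X\|_\Omega=(\mathbb E[\mathbf 1_\Omega\|X\|^4])^{1/4}.
$$

**Lemma A.2 (Tile statistics).** *We have $\mathbb P(\Omega^c)\le C/T$. For a tile traversed as $e=(x,y)$, put $\xi_e=H_x^{-1}M_{xy}H_y-I$. Put $S_{j,k}=H_k^{-1}\hat S_{j,k}H_k^{-\top}$. On $\Omega$, $\|\xi_e\|\le C\delta$ and $\|S_{j,k}-\Gamma_j\|\le C\delta$. Each error $X$ below satisfies $\|\mathbb E_*X\|\le C(NT)^{-2}$ and $\|X\|_*^2\le Cv$.*

| $X$ | $v$ |
|---|---|
| $\xi_e$ | $1/w_e$ |
| $\xi_e\otimes\xi_e$ | $1/w_e^2$ |
| $H_k^{-1}\hat F_{g,t}-F_t$ | $\sigma_t^2/n_g$ |
| $S_{j,k}-\bar S_{j,k}$ | $1/L$ |
| $H_u^\top\hat\lambda_k-\lambda^0$ | $1/(\lvert\mathcal I\rvert L_k)$ |

For a current in Step 4, the $p_{xy}$ define a Markov chain that decreases the voltage at every step and stops at a sink. Let $f_e^x$ be the probability that the chain started at $x$ uses the edge $e$.

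**Lemma A.3 (Energy from every starting point).** *Let $0<\gamma\le1$. For every vertex $x$ that carries current,*

$$
\sum_e\frac{(f_e^x)^2}{w_e}\le\frac2{\gamma^2L},
$$

*where the sum includes the ground edges. For $x=s$, the sum equals the effective resistance from $s$ to the sinks.*

**Lemma A.4 (Averaging).** *Let $0<\gamma\le1$ be deterministic, with $(4\gamma)^4L\ge C_0\ell$.*

*(a) There are real random matrices $\Xi,D_0,D_1$ such that the $j$th member of $\hat\Gamma(s,\gamma)$ equals*

$$
H_s\big[(I+\Xi)\Gamma_j(I+\Xi)^\top+D_j\big]H_s^\top,
$$

*with $\|\Xi\|_\Omega^2\le C\varrho_\gamma(s,\partial)$ and $\|D_j\|_\Omega^2\le C\gamma^2\varrho_\gamma(s,\partial)$.*

*(b) If $\pi(s,s')\ge1/2$, then $\|H_s^{-1}\hat P(s,s')H_{s'}-I\|_\Omega^2\le C\varrho_\gamma(s,s')$.*

Call a real pair $\Sigma$, with $\Sigma_0$ symmetric, *$\epsilon$-accurate in the frame $H$* if $\|H^{-1}\Sigma_jH^{-\top}-\Gamma_j\|\le\epsilon$ for $j=0,1$.

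**Lemma A.5 (Matching).** *Let $\Sigma,\Sigma'$ be $\epsilon$-accurate in frames $H,H'$, with $\epsilon\le c$. Then $|\kappa(\mathsf A(\Sigma))-\kappa(A)|\le C\epsilon$. If also $\|H^{-1}PH'-I\|\le1/4$, then*

$$
\|H^{-1}\operatorname{Match}(\Sigma,\Sigma';P)H'-I\|\le C\epsilon/\kappa(A).
$$

**Proof of the theorem.** Write $\kappa=\kappa(A)$. By (6), $\delta/\kappa$ is as small as we wish. On $\Omega$, every $\hat S_k$ is $C\delta$-accurate in the frame $H_k$. Lemma A.5 then gives $\kappa/4\le\gamma\le3\kappa/2$. Thus $\gamma$ takes one of at most three deterministic values, each with $\varrho_\gamma\le16\varrho_\kappa$. It suffices to bound the loss on $\Omega$ for each such value.

*The pilot.* On $\Omega$ we claim that $\|H_k^{-1}P_kH_K-I\|\le1/16$ at every epoch of the path. This holds at $K$. If it holds at $k'$, the pilot passed to Match at the next epoch has error at most $1/16+C\delta\le1/4$. Lemma A.5 reduces this error to $C\delta/\kappa\le1/16$. The claim follows, and hence $\|H_u^{-1}P_uH_K-I\|\le1/8$.

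*Resistances in the third case of Step 5.* Eliminate all vertices of the network except $u,K,\partial$. This leaves a triangle with conductances $c_{uK},c_{u\partial},c_{K\partial}$, and

$$
\pi(u,K)=\frac{c_{uK}}{c_{uK}+c_{u\partial}},\qquad \pi(K,u)=\frac{c_{uK}}{c_{uK}+c_{K\partial}}.
$$

In the third case, $c_{uK}<m:=\min(c_{u\partial},c_{K\partial})$. Hence $\varrho_\gamma(u,K)\ge1/(2m)$, and

$$
\max\{\varrho_\gamma(u,\partial),\varrho_\gamma(K,\partial)\}\le1/m\le2\varrho_\gamma(u,K).\tag{8}
$$

*Combining the errors.* Let $\mathsf e_1=\|\Xi\|+\|D_0\|+\|D_1\|$ for $\hat\Gamma(K,1)$. In the first two cases of Step 5, let $\mathsf e_2$ be the norm of the error in Lemma A.4(b). In the third, let $\mathsf e_2$ be the sum of $\|\Xi\|+(\|D_0\|+\|D_1\|)/\kappa$ over $\hat\Gamma(u,\gamma)$ and $\hat\Gamma(K,\gamma)$. Put

$$
\mathsf e=\mathsf e_1+\mathsf e_2+\|H_u^\top\hat\lambda-\lambda^0\|,\qquad \mathsf e_F=\|H_K^{-1}\hat F_T-F_T\|.
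$$

Apply Lemma A.4 and (8) to $\mathsf e_1,\mathsf e_2$. Apply Lemma A.2 and inequality (10) below to the averages $\hat\lambda$ and $\hat F_T$. This gives

$$
\|\mathsf e\|_\Omega^2\le C\Big[\varrho_1(K,\partial)+\varrho_\kappa(u,K)+\frac1{|\mathcal I|T_u}\Big],\qquad \|\mathsf e_F\|_\Omega^2\le\frac C{N_T}.
$$

On $\Omega\cap\{\mathsf e\le c\}$,

$$
\|H_K^{-1}\hat AH_K-A\|\le C\mathsf e,\qquad \|H_u^{-1}\hat MH_K-I\|\le C\mathsf e .
$$

In the third case, the second bound is Lemma A.5 in the frames $H_s(I+\Xi)$, $s\in\{u,K\}$. The pilot has error at most $1/4$ in these frames.

The frames cancel in the product that defines $\hat\theta^0$. So on this event $|\hat\theta^0-\theta^0|\le C(\sigma_T\mathsf e+\mathsf e_F)$. Since the loss is at most one, we have everywhere

$$
\min\{1,(\hat\theta^0-\theta^0)^2\}\le\mathbf 1_{\Omega^c}+C\mathbf 1_\Omega(\sigma_T^2\mathsf e^2+\mathsf e_F^2).
$$

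Take expectations and use Cauchy–Schwarz with $\mathbb E\sigma_T^4\le C$. Note that $\mathbb P(\Omega^c)\le C/T\le C\varrho_1(K,\partial)$. Summing over the three labels bounds the risk by a constant times the right side of (2). Lemma 2.1, applied to the subdivided epochs, completes the proof. ∎

### A.1 Proof of Lemma A.1: Projections

Each entry of $\sum_k\pi_k\bar S_{j,k}$ is a quadratic form in $F$ with $\|Q\|_F^2\le C\sum\pi_k^2/L$ and $\|Q\|\le C\max|\pi_k|/L$. Thus (T3) gives (7) and, by a union bound, the bound on $\bar S_{j,k}$. In the same way, outside an event of probability $C/T$, it gives the bounds on $\sigma_t$ and the following two facts.

- The singular values of $F_k^b/\sqrt{L_k}$ lie in $[1/2,1]$ for $b=0,1,2$.
- With $\epsilon=r/\tau^2$, every set of at most $\epsilon L_k$ periods in epoch $k$ has $\sum\|F_t\|^2\le C(\epsilon\log(e/\epsilon)L_k+\ell)$. Here the union bound is over at most $(e/\epsilon)^{\epsilon L_k}$ sets per epoch.

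By (T1) for the labels, the singular values of $\Lambda_g^a/\sqrt{n_g}$ lie in $[1/(2B),B]$, with the same failure probability. By (T2), the noise in each block used in Step 2 has norm at most

$$
C\sqrt\ell\,(\sqrt{n_g}+\sqrt{L_k})\le C\sqrt{\ell/L}\,\sqrt{n_gL_k}.
$$

Write such a block as $\Theta+\varepsilon$, and let $\bar U$ hold its top $r$ left singular vectors. Let $s_r$ denote the $r$th singular value. Weyl's inequality gives

$$
s_r(\bar U^\top\Theta)\ge s_r(\Theta)-2\|\varepsilon\|\ge c\sqrt{n_gL_k}.
$$

For the block $Y^{a2}$ we have $\bar U^\top\Theta=\sqrt{n_g}\,\mathsf L_g^aF_k^{2\top}$, so $s_r(\mathsf L_g^a)\ge c$. The transposed argument gives $s_r(\mathsf F_k^b)\ge c$ before any rows of $V_k^b$ are set to zero.

At that stage $\|V_k^b\|_F^2=r/L_k$, so at most $\epsilon L_k$ rows are set to zero. By Cauchy–Schwarz this changes $\mathsf F_k^b$ by at most $C(\epsilon\log(e/\epsilon)+\ell/L)^{1/2}$. This is at most $c/2$ for large $\tau$ and $C_0$. The upper bounds on the singular values are immediate. ∎

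### A.2 Proof of Lemma A.2: Tile statistics

Condition on $\mathcal F$ and work on $\Omega_1$.

*Size of the errors.* The rows of $U$ satisfy $\sum_i\|U_i\|^2=r/n_g$, and those of $V$ satisfy $\|V_t\|\le\tau/L_k$. The matrices

$$
\tilde{\mathsf L}^a=U^{a\top}Z^a\Lambda^a,\qquad \tilde{\mathsf F}^1=F^{1\top}Z'V^1
$$

are bounded. By (T1), they differ from their means $\mathsf L^a,\mathsf F^1$ by at most $C/\sqrt L$ in sub-Gaussian norm. Applying (T1) also to the noise, given the complex weights, we get

$$
\|\tilde G^{ab}-\mu^{ab}\|_{\psi_2}\le\frac C{\sqrt L},\qquad
\|\Delta^{ab}\|_{\psi_2}\le\frac C{\sqrt{n_gL_k}},\qquad
\|\nu_t\|_{\psi_2}\le\frac{C\sigma_t}{\sqrt{n_g}}.\tag{9}
$$

Likewise, the noise part $\nu'$ of the row vector multiplying $(G^{01})^{-1}$ in $\hat\lambda_k^\top$ has sub-Gaussian norm at most $C/\sqrt{|\mathcal I|L_k}$. By (9), each part is irregular with probability at most $(NT)^{-10}$ when $C_1$ is large. This bounds $\mathbb P(\Omega^c)$.

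On a regular part, every $G^{ab}$ and $\tilde G^{ab}$ is bounded and has a bounded inverse. Without noise, the complex weights cancel:

$$
\tilde G^{01}(\tilde G^{11})^{-1}\tilde G^{10}
=\mathsf L^0\tilde{\mathsf F}^1(\tilde{\mathsf L}^1\tilde{\mathsf F}^1)^{-1}\tilde{\mathsf L}^1\mathsf F^0=H_gH_k^{-1}.
$$

Hence $\|\xi_e\|\le C(\|\Delta^{01}\|+\|\Delta^{10}\|+\|\Delta^{11}\|)$. Similarly,

$$
\hat F_{g,t}-H_kF_t=(G^{00})^{-1}(\nu_t-\Delta^{00}H_kF_t),
$$

$$
\hat\lambda_k^\top-\lambda^{0\top}H_u^{-1}=(\nu'-\lambda^{0\top}H_u^{-1}\Delta^{01})(G^{01})^{-1}.
$$

Conditioning one part on regularity at most doubles the expectation of a nonnegative variable. So (9) gives the stated size bounds for $\xi_e$, $\xi_e\otimes\xi_e$, $\hat F_{g,t}$ and $\hat\lambda_k$.

The error in $\hat F_{g,t}$ is at most $C\delta\sigma_t$ on $\Omega$ and has $L^8$ norm at most $C\sigma_t/\sqrt L$. Expanding the products and using $\sum_{t\in k}\sigma_t^2\le CL$ gives both bounds for $S_{j,k}$.

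*Bias.* Let $\Psi$ be an entry of one of

$$
M_{xy},\quad M_{xy}\otimes M_{xy},\quad \hat F_{g,t},\quad \hat F_{g,t+j}\hat F_{g,t}^\top,\quad \hat\lambda_k .
$$

Let $\tilde\Psi$ be its value without noise. On a regular part, $\tilde\Psi$ equals the intended target. It suffices to show $|\mathbb E_*(\Psi-\tilde\Psi)|\le C(NT)^{-2}$.

The variable $\Psi$ is a sum of boundedly many products of at most six factors. Each factor is an entry of some $G$, of some $G^{-1}$, or of a projected data vector. At most two are of the last kind, and these have $L^{12}$ norm at most $C\sqrt\ell$.

Let $q=\lceil8\ell\rceil$. Define a polynomial $\Psi_q$ by replacing every inverse with

$$
\sum_{j<q}(I-\mu^{-1}G)^j\mu^{-1},
$$

and define $\tilde\Psi_q$ in the same way from $\tilde G$. By (9), $\|I-\mu^{-1}G\|$ has $L^{12q}$ norm at most $C\sqrt{q/L}\le1/2$. So the displayed sum has bounded $L^{12}$ norm, and $\|\Psi_q\|_{L^2}\le C\ell$. On a regular part, the sum is within $C2^{-q}$ of $G^{-1}$. The same statements hold without noise. Therefore

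$$
|\mathbb E_*(\Psi-\tilde\Psi)|\le2|\mathbb E(\Psi_q-\tilde\Psi_q)|+C\ell\big(2^{-q}+(NT)^{-5}\big).
$$

The first term on the right is zero. To see this, fix a period $t$ in stretch 1. The polynomial depends on $(z_t',\varepsilon_{\cdot t})$ only through the product $z_t'Y_{\cdot t}$. Expand it in powers of $z_t'$. By (3), terms of degree at least two have mean zero. The remaining terms are affine in $\varepsilon_{\cdot t}$. So setting $\varepsilon_{\cdot t}=0$ does not change the expectation.

Doing this for every such $t$ removes the noise from $Y^{01}$ and $Y^{11}$. The same argument, row by row, removes it from $Y^{10}$ using $Z^1$ and from $Y^{00}$ using $Z^0$. ∎

### A.3 Proof of Lemma A.3: Energy from every starting point

Let $\phi$ be the voltage, $f_e$ the current on $e$, and $\iota(x)$ the total current leaving $x$. By conservation of current and induction in decreasing voltage, the chain started at $s$ visits a non-sink vertex $x$ with probability $\iota(x)$. Hence $f^s=f$, which proves the last statement. The Markov property also gives $\iota(x)f_e^x\le f_e$.

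The voltage drops $f_e/w_e$ along any trajectory from $x$ add up to $\phi(x)$. Thus

$$
\sum_e\frac{(f_e^x)^2}{w_e}\le\frac1{\iota(x)}\sum_ef_e^x\frac{f_e}{w_e}=\frac{\phi(x)}{\iota(x)}.
$$

If $x$ is an epoch, its ground edge alone carries current at least $\gamma^2L\phi(x)$. The energy is then at most $1/(\gamma^2L)$.

If $x$ is a cohort, the first step has energy at most $1/L^2$. The rest of the flow lies on other edges and is a convex combination of flows started at epochs. Convexity of the energy completes the proof. ∎

### A.4 Proof of Lemma A.4: Averaging

We first record a summation bound. Consider at most $NT$ random linear maps $\mathcal Y_j$ with

$$
\|\mathbb E_*\mathcal Y_j\|\le C(NT)^{-2},\qquad \|\mathcal Y_j\|_*^2\le Cv_j,\qquad v_j\ge(NT)^{-2}.
$$

Suppose $\mathcal Y_j$ is independent of $(\mathcal Y_1,\dots,\mathcal Y_{j-1},X_1,\dots,X_j)$. Then for deterministic $a_j$,

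$$
\Big\|\sum_ja_j\mathcal Y_jX_j\Big\|_*^2\le C\sum_ja_j^2v_j\|X_j\|_*^2.\tag{10}
$$

Indeed, (T4) handles the centered maps. By Cauchy–Schwarz, the means contribute at most $C(NT)^{-3}\sum a_j^2\|X_j\|_*^2$. The same proof works with eighth moments.

**(a)** Drop the index $j$ and put $\varrho=\varrho_\gamma(s,\partial)$. Let

$$
X_x=H_x^{-1}\hat\Gamma_xH_x^{-\top},\qquad \mathcal Y_eX=\xi_eX+X\xi_e^\top+\xi_eX\xi_e^\top .
$$

Write $e^+$ for the head of $e$, and $\pi_k^x$ for the probability that the chain from $x$ reaches ground through epoch $k$. Induction on the voltage in (4) gives

$$
X_x=\sum_k\pi_k^xS_k+\sum_{\text{tiles }e}f_e^x\,\mathcal Y_eX_{e^+}.\tag{11}
$$

Order the tiles by increasing voltage at their tails. Then $X_{e^+}$ depends only on local parts and on the link parts of earlier tiles. So (10) applies with $v_e=1/w_e$.

Let $m=\max_x\|X_x-\Gamma\|_*^2$, which is finite. Lemmas A.2 and A.3 yield

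$$
m\le C\delta^2+\frac{C(1+m)}{\gamma^2L}.
$$

The hypothesis on $\gamma$ gives $\delta\le\gamma$ and makes $1/(\gamma^4L)$ as small as we wish. Hence $m\le C\gamma^2$.

Now take $x=s$ and put $\zeta=\sum_ef_e\xi_e$. Identity (11) becomes

$$
\begin{aligned}
X_s-\Gamma-\zeta\Gamma-\Gamma\zeta^\top={}&\sum_k\pi_k^s(\bar S_k-\Gamma)+\sum_k\pi_k^s(S_k-\bar S_k)\\
&+\sum_ef_e\,\xi_e\Gamma\xi_e^\top+\sum_ef_e\,\mathcal Y_e(X_{e^+}-\Gamma).
\end{aligned}
$$

The ground edges contribute $\sum_k(\pi_k^s)^2/(\gamma^2L_k)$ to the energy $\varrho$. By (7) and (10), the first two sums therefore have squared $\|\cdot\|_\Omega$ norm at most $C\sum_k(\pi_k^s)^2/L\le C\gamma^2\varrho$. By (10), the last two have squared norm at most $C(L^{-2}+m)\varrho\le C\gamma^2\varrho$.

Put $\Xi=\operatorname{Re}\zeta$. By (10) with eighth moments, $\|\Xi\|_*^2\le C\varrho$ and $\|\Xi\Gamma\Xi^\top\|_*^2\le C\varrho^2$. Lemma A.3 gives $\varrho\le2/(\gamma^2L)\le C\gamma^2$. Taking real parts in the last display and subtracting $\Xi\Gamma\Xi^\top$ proves (a).

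**(b)** Put $X_x=H_x^{-1}\hat P_xH_{s'}$. Let $\pi^x$ be the probability that the chain from $x$ ends at $s'$. Then (5) gives

$$
X_x=\pi^xI+\sum_{\text{tiles }e}f_e^x\xi_eX_{e^+}.
$$

As above, (10) and Lemma A.3 give $\max_x\|X_x\|_*\le C$. A second use of (10) bounds $\|X_s-\pi^sI\|_*^2$ by $C$ times the resistance from $s$ to $\{s',\partial\}$. By Rayleigh monotonicity, this resistance is at most $\varrho_\gamma(s,s')$. Take real parts and divide by $\pi^s\ge1/2$. ∎

### A.5 Proof of Lemma A.5: Matching

Write $\Sigma_0=H\Pi H^\top$ with $\|\Pi-I\|\le\epsilon$. The matrix $O=\Sigma_0^{-1/2}H\Pi^{1/2}$ is orthogonal, and

$$
\|\Sigma_0^{-1/2}H-O\|\le C\epsilon,\qquad \|\mathsf A(\Sigma)-OAO^\top\|\le C\epsilon .
$$

The function $\kappa$ is Lipschitz and invariant under orthogonal conjugation. This proves the first claim.

Define $O'$ from $\Sigma'$ in the same way. The center of the constraint in Match is within $1/4+C\epsilon\le1/2$ of $OO'^\top$. So $OO'^\top$ is feasible, and its objective value is at most $C\epsilon$. It follows that the orthogonal matrix $Q=O^\top\hat QO'$ satisfies

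$$
\|Q-I\|\le1,\qquad \|AQ-QA\|_F\le C\epsilon .
$$

Then $\|(Q+I)^{-1}\|\le1$. The Cayley transform $J=I-2(Q+I)^{-1}$ is skew-symmetric, and

$$
AJ-JA=2(Q+I)^{-1}(AQ-QA)(Q+I)^{-1}.
$$

By the definition of $\kappa(A)$, $\|J\|_F\le C\epsilon/\kappa(A)$. Since $Q-I=J(Q+I)$, the same bound holds for $Q-I$. Finally, $H^{-1}\operatorname{Match}(\Sigma,\Sigma';P)H'=\Pi^{1/2}Q(\Pi')^{-1/2}$. ∎

## B Proofs of Thm. 4.2 and Cor. 4.1: Lower bounds

### B.1 A perturbation built from a potential

Let $(\alpha,\beta)$ take values in $[-1,1]$, with $\alpha$ equal to a constant $\alpha_{\mathcal I}$ on $\mathcal I$. For a matrix $J$ with $\|J\|\le1$ and $0<\epsilon\le c$, put

$$
\Lambda_i'^\top=\Lambda_i^\top e^{-\epsilon\alpha_iJ},\qquad \Phi_t=e^{\epsilon\beta_tJ}.
$$

Then $\Lambda'$ lies in the permitted neighborhood of $\Lambda$.

Let $\mathbb P$ be the joint law of $(F_t)_{t\le T}$ and the observed data under $\Lambda$. Let $\mathbb P'$ be the joint law of $(\Phi_t^{-1}F_t)_{t\le T}$ and the observed data under $\Lambda'$. As functions of the latent path $f$ on this common sample space, the two estimands differ by $v^\top f_T$, where

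$$
v^\top=\lambda^\top\big(e^{-\epsilon\alpha_{\mathcal I}J}A^he^{\epsilon\beta_TJ}-A^h\big).\tag{12}
$$

Suppose $\mathrm{KL}(\mathbb P\|\mathbb P')\le0.02$. Then the total variation distance is at most $0.1$. Under $\mathbb P$, the event $|v^\top f_T|\ge\|v\|/2$ has probability at least $0.6$. On this event, any forecast is at distance at least $\|v\|/4$ from one of the two estimands. Hence

$$
\mathfrak M(A,\Lambda)\ge\tfrac14\min\{1,\|v\|^2/16\}.\tag{13}
$$

We now bound the divergence. Given $f$, the mean of $Y_{i,t}$ is $\Lambda_i^\top f_t$ under $\mathbb P$ and $\Lambda_i^\top e^{\epsilon(\beta_t-\alpha_i)J}f_t$ under $\mathbb P'$. The data therefore contribute at most

$$
C\epsilon^2\sum_{W_{i,t}=1}(\alpha_i-\beta_t)^2 .
$$

The precision matrix $\Pi$ of $F$ is block tridiagonal, with spectrum in $[c,C]$. Its blocks are fixed polynomials in $A$, $A^\top$ and $(I-AA^\top)^{-1}$. Under $\mathbb P'$, the precision matrix of the latent path has blocks $\Phi_s^\top\Pi_{st}\Phi_t$. By the formula for the divergence between centered Gaussians, the latent path contributes at most

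$$
C\sum_{|s-t|\le1}\|\Phi_s^\top\Pi_{st}\Phi_t-\Pi_{st}\|^2 .
$$

Each norm is at most $C\epsilon(|\beta_s|+|\beta_t|)$. So for every $J$,

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le C\epsilon^2\mathcal E_1(\alpha,\beta).\tag{14}
$$

Now let $J$ be a minimizer in the definition of $\kappa=\kappa(A)$. Its commutators with $A$ and $A^\top$ have norm at most $2\kappa$. Its commutator with each $\Pi_{st}$ therefore has norm at most $C\kappa$. Since $\Phi_s$ is orthogonal,

$$
\|\Phi_s^\top\Pi_{st}\Phi_t-\Pi_{st}\|=\|\Pi_{st}\Phi_t-\Phi_s\Pi_{st}\|\le C\epsilon\big(\kappa|\beta_t|+|\beta_t-\beta_s|\big).
$$

For this $J$ we obtain

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le C\epsilon^2\mathcal E_\kappa(\alpha,\beta).\tag{15}
$$

### B.2 Proof of Thm. 4.2

**(a)** Take a potential that attains $R_1(T,\partial)$. It can be chosen with values in $[0,1]$. It can also be chosen constant on $\mathcal I$, because these units have the same row of $W$. Let $\epsilon=c\min\{1,R_1(T,\partial)^{1/2}\}$, so that (14) is at most $0.02$.

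Choose a unit vector $q\perp\lambda$ with $|\lambda^\top A^hq|\ge b$, and let $J=qq^\top$. Then (12) gives $v=(e^\epsilon-1)(\lambda^\top A^hq)\,q$. So $\|v\|\ge b\epsilon$, and (13) applies.

**(b)** Take a potential that attains $R_\kappa(\mathcal I,T)$. We may assume its values lie in $[-1,1]$. Indeed, clip all values, including the value at ground, to $[\alpha_{\mathcal I},\beta_T]$, and then subtract the new ground value. This does not increase the energy. Let $\epsilon=c\min\{1,R_\kappa(\mathcal I,T)^{1/2}\}$.

With the minimizer $J$, (15) is at most $0.02$. Commuting the first exponential in (12) past $A^h$ costs at most $C\epsilon\kappa$. Since $\beta_T-\alpha_{\mathcal I}=1$,

$$
\|v\|\ge b\epsilon-C\epsilon^2-C\epsilon\kappa .
$$

If $\kappa\le b/(4C)$, this is at least $b\epsilon/2$ for small $c$, and (13) applies.

If $\kappa>b/(4C)$, use $J=I$ instead. Since $\mathcal E_1\le\kappa^{-2}\mathcal E_\kappa$, (14) is at most $0.02$ after decreasing $c$. Also $\|v\|=(e^\epsilon-1)\|\lambda^\top A^h\|\ge b\epsilon$. ∎

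### B.3 Proof of Cor. 4.1

The upper bound follows from Thm. 4.1, because $\mathcal R_\kappa$ is nonincreasing in $\kappa$.

For the lower bound, let the loadings in each cohort cycle through $\mathbf 1+e_1,\dots,\mathbf 1+e_r$, where $e_j$ are the coordinate vectors. Each cohort's normalized Gram matrix is at least $I/(2r)$, and each loading has norm $\sqrt{r+3}$. Since $B\ge2r$, the whole neighborhood in Thm. 4.2 satisfies Assumption 4. All coordinates of $\lambda$ lie in $[1,2]$.

For $0\le x\le1/(8r)$, let $A_x$ be diagonal with entries $\frac12-2(j-1)x\in[\frac14,\frac12]$. Then $\kappa(A_x)=x$.

- Apply part (a) to $A_{1/(8r)}$. Its first two diagonal entries differ by a constant, so the condition holds with $b\ge c$.
- Apply part (b) to $A_\kappa$, with $J=(e_1e_2^\top-e_2e_1^\top)/\sqrt2$. The condition holds with $b=4^{-h}$.

Thus $\mathfrak M_\kappa(W)\ge c\min\{1,\mathcal R_\kappa\}$ for all $0\le\kappa\le1/(8r)$. Under the hypothesis of the corollary, $\mathcal R_\kappa\le C$ by (2) and Lemma A.3. ∎

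## C Proofs for the examples

### C.1 Proof of Lemma 2.1: Tile formula

*Lower bound on $\mathcal R_\kappa$.* The potential equal to $-1$ on $\mathcal I$ and zero elsewhere has energy $|\mathcal I|T_u$. The indicator of period $T$ has energy at most $N_T+2$. These give the first two terms of (2).

A potential that is constant on cohorts and epochs has its tile-network energy plus $\sum_k(\beta_{k+1}-\beta_k)^2$. The extra term is at most $4\sum_k\beta_k^2\le4\sum_k\kappa^2L_k\beta_k^2$. Hence $R_\kappa(\mathcal I,T)\ge\varrho_\kappa(u,K)/5$ and $R_1(T,\partial)\ge\varrho_1(K,\partial)/5$.

*Upper bound on $\mathcal R_\kappa$.* Let $\bar\alpha_g,\bar\beta_k$ be the cohort and epoch averages of a potential. On each tile,

$$
\sum_{i,t}(\alpha_i-\beta_t)^2=n_gL_k(\bar\alpha_g-\bar\beta_k)^2+L_k\sum_i(\alpha_i-\bar\alpha_g)^2+n_g\sum_t(\beta_t-\bar\beta_k)^2 .
$$

So the tile-network energy of the averages is at most $\mathcal E_\kappa$. So is $N_T(\beta_T-\bar\beta_K)^2$. If $\alpha$ is constant on $\mathcal I$, so is $|\mathcal I|T_u(\alpha_{\mathcal I}-\bar\alpha_u)^2$. Therefore

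$$
(\beta_T-\alpha_{\mathcal I})^2\le3\mathcal E_\kappa\Big[\frac1{N_T}+\varrho_\kappa(u,K)+\frac1{|\mathcal I|T_u}\Big],\qquad
\beta_T^2\le2\mathcal E_1\Big[\frac1{N_T}+\varrho_1(K,\partial)\Big].
$$

This proves (2). ∎

### C.2 Proof of Cor. 4.2: Rolling enrollment

The tile graph is a path with conductances $nL$, and $u$ is at distance $2d-1$ from $K$.

Suppose first that $\kappa>0$. The direct route from $u$ to $K$ has resistance at most $2d/(nL)$. Sending current from either endpoint to ground evenly through the nearest $j$ epochs costs at most $2j/(nL)+1/(\kappa^2Lj)$.

Conversely, take a potential that decreases linearly from one at $K$ to zero at distance $2j-1$. Its energy is at most $nL/j+\kappa^2Lj$. Choosing $j=\min\{d,\lceil\sqrt n/\kappa\rceil\}$ gives

$$
\varrho_\kappa(u,K)\asymp\frac{\min\{d,\sqrt n/\kappa\}}{nL}.
$$

For $\varrho_1(K,\partial)$, use the same flow with $j=\min\{K,\lceil\sqrt n\rceil\}$. For the lower bound, use the linear potential with $j=\lceil\sqrt n\rceil$ and the constant potential. This gives

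$$
\varrho_1(K,\partial)\asymp\frac1{L\sqrt n}+\frac1T .
$$

Now apply (2) and Cor. 4.1.

Let $\kappa=0$. The linear potential with $j=d$ gives $R_0(\mathcal I,T)\ge cd/(nL)$, because the edges between consecutive periods add at most $C/d$ to its energy. Also $\mathcal R_0\ge\mathcal R_1$. So App. B.3 gives the lower bound.

For the upper bound we may assume $d\le cnL$, since the risk is at most one. Let $\hat M$ be the real part of the product of the $M_{xy}$ along the path from $u$ to $K$. This is recursion (5) with $\gamma=0$. The energy from every starting point is at most $2d/(nL)\le2c$. This replaces Lemma A.3 in the proof of Lemma A.4(b), which then gives

$$
\|H_u^{-1}\hat MH_K-I\|_\Omega^2\le \frac{Cd}{nL}.
$$

The remaining estimates in the proof of Thm. 4.1 use only $\gamma=1$ and $L\ge C_0\ell$. ∎

### C.3 Proof of Prop. 4.1: Longest usable gap

Use the Gaussian model with $A_{1/(8r)}$ and the loadings of App. B.3. Multiply the loadings of each cohort $g$ by an independent uniform sign $s_g$. It suffices to bound the Bayes risk from below.

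Let $\epsilon=1/(2Bn)$. For even $k<K$, the *window* of $k$ consists of epoch $k$ and the following period. Call $k$ *quiet* if $\|F_t\|\le\epsilon$ throughout its window.

The covariance of $F$ is at least $cI$. So we can write $F=F'+F''$, with independent Gaussian summands and $F''\sim\mathcal N(0,cI)$. By Markov's inequality, with probability at least $1/2$, at least half of the windows satisfy $\sum\|F_t'\|^2\le4r(L+1)$.

Given $F'$, these windows are quiet independently, each with probability at least $(c\epsilon)^{r(L+1)}\ge n^{-C'L}$. For $K\ge n^{CL}$ with $C$ large, a quiet epoch therefore exists with probability at least $1/4$. Also $|\theta|\ge c$ with probability at least $7/8$. Let $\mathcal Q$ be the intersection of these two events, so that $\mathbb P(\mathcal Q)\ge1/8$.

On $\mathcal Q$, let $k$ be the first quiet epoch. Reverse the signs $s_g$ for $g<k$ and the factors in epochs $1,\dots,k$. This map is an involution of $\mathcal Q$ with three properties.

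- It sends $\theta$ to $-\theta$.
- It changes the prior density by a bounded factor, since only one cross term, between two factors of norm at most $\epsilon$, changes sign.
- It changes the mean of the data only on tile $(k,k)$, by at most $2B\epsilon\sqrt{nL}\le1$ in Frobenius norm.

The two conditional laws of the data are thus within total variation distance $1/2$. So any forecast fails to have the sign of $\theta$ on a subset of $\mathcal Q$ of probability at least $c$. There its error is at least $|\theta|\ge c$. ∎
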